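# Nonadaptive Identification of Partial Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial threshold function on $n$ variables outputs 1 iff at least $t$ variables from a set $S$ of essential variables have the value 1. Uehara, Tsuchida, and Wegener identify such a function with $n+O(\log n)$ adaptive membership queries. We prove that, if all queries are fixed in advance, $\Theta(n^{3/2})$ queries are necessary and sufficient. If $t$ is known, $\log^4 n\le t\le n/2$, and $S$ is arbitrary, the nonadaptive complexity is $\Theta(n\sqrt t)$. If $t$ is unknown and exactly $d$ variables are nonessential, $\log^2 n\le d\le n/2$, it is $\Theta(n\sqrt d\log\frac nd)$. For the threshold $n/2$ and at most $d\le n/2$ nonessential variables it is $\Theta(d^{3/2}\log\frac nd)$. The lower bounds also hold for randomized algorithms with bounded error. The upper bounds are deterministic but not constructive.

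**Key words:** Membership queries, threshold functions, nonadaptive learning, threshold group testing.

## 1 Introduction

In exact learning with membership queries [3], an unknown function from a known class has to be identified from its values at chosen inputs. Uehara, Tsuchida, and Wegener [14] studied this problem for threshold gates with unit weights, some of whose inputs have been replaced by zero. Even if neither the threshold nor the number of remaining inputs is known, $n-1+\lceil\log(n+2)\rceil$ queries suffice [14, Theorem 12]. This is within one query of the counting bound. What is left to improve is the adaptivity of the algorithm, and we determine the cost of removing it.

The algorithm of [14] first searches for the shortest prefix of the variables with answer 1, and then asks $n-1$ modifications of this prefix. Asking all prefixes at once gives two rounds and $2n$ queries. Hegedűs and Indyk [9] also gave a parallel algorithm with constant time and $O(n)$ queries. Asking every query that the second round might need gives a nonadaptive algorithm with $O(n^2)$ queries. This bound and the counting bound $\Omega(n)$ are the best earlier bounds for one round that we know. We show that the answer is $\Theta(n^{3/2})$.

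Abasi, Abdi, and Bshouty [1] learn halfspaces with weights in $\{0,\dots,w\}$ with $n^{O(w^3)}$ nonadaptive queries. For a known threshold, our problem is Damaschke's threshold group testing without a gap [7]. The nonadaptive designs in [5, 6] are aimed at a small threshold and few essential variables, and [10] studies fixed thresholds and random targets. In one-bit compressed sensing, $O(k^{3/2}\log n)$ Gaussian measurements recover all binary vectors with $k$ ones (see [2, Section 5]). There the learner chooses signed real weights, which membership queries do not permit.

One motivation in [14] is the location of disconnected wires in a chip. A nonadaptive algorithm is then a fixed list of test patterns. For a majority gate with exactly $d$ disconnected inputs, $O(d\log\frac nd)$ adaptive queries suffice [14, Theorem 18]. We show that the shortest fixed list which locates *up to* $d\le n/2$ such faults has length $\Theta(d^{3/2}\log\frac nd)$.

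Our lower bounds use the fact that a fixed query is informative for only a few values of the unknown parameter. Arguments of this kind are known for group testing with an unknown number of defectives [4, 8].

The upper bounds need more work. We ask prefixes of random orderings of the variables; nested threshold tests also serve as counting queries in [13]. Two functions which differ in one variable may be separated by only one prefix of an ordering. A direct union bound over these pairs calls for all prefixes of $\Theta(n)$ orderings, which is again quadratic. We instead take one union bound over the *differences* of the two essential sets and a separate one over the sets themselves. For differences of size about $\Delta$ this leaves only $O(\Delta\log\frac{2n}{\Delta})$ orderings, and for larger $\Delta$ fewer prefixes of each are needed. The division into scales and the isolation of single elements follow the pattern of selective families [11]. We count queries only and make no claim about running time.

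Section 2 contains the notation, a table of the results, and the lower bounds. In Section 3 we divide the pairs of functions into three types and separate those of the first type. The other two types are treated in Section 4. In Section 5 we derive the upper bounds.

## 2 Preliminaries and lower bounds

A query is a subset $Q$ of $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$ and $1\le t\le|S|$, let $f_{S,t}(Q)=1$ iff $|Q\cap S|\ge t$. Different pairs $(S,t)$ define different functions. We consider the following classes, of which the first three are those of [14].

- $\mathsf{THR}$ consists of all $f_{S,t}$ and the two constant functions.
- $\mathsf{THR}(k)$ consists of the $f_{S,t}$ with $|S|=k$ and the two constant functions.
- $\mathsf{THR}_t(k)$ consists of the $f_{S,t}$ with $|S|=k$ and the given threshold $t$.
- $\mathsf{THR}_t=\bigcup_{k\ge t}\mathsf{THR}_t(k)$.
- $\mathsf{MAJ}(d)=\bigcup_{j=0}^{d}\mathsf{THR}_{n/2}(n-j)$, where $n$ is even and $1\le d\le n/2$.

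A query *separates* two functions if they take different values on it. A family of queries identifies a class nonadaptively iff every two members of the class are separated by one of its queries. The queries $\emptyset$ and $[n]$ separate each constant function from all other functions, so we ignore the constants from now on.

Logarithms are to base 2, $H$ denotes entropy, and all implied constants are absolute. Unless stated otherwise, $n$ is sufficiently large. The results are collected in Table 1.

| Class | Conditions | Counting bound | Nonadaptive lower bound | Nonadaptive upper bound |
|---|---|---|---|---|
| $\mathsf{THR}$ | none | $\Theta(n)$ | $\Omega(n^{3/2})$ | $O(n^{3/2})$ |
| $\mathsf{THR}_t$ | $1\le t\le \frac n2$ | $\Theta(n)$ | $\Omega(n\sqrt t)$ | $O(n\sqrt t+n\log^2n)$ |
| $\mathsf{THR}(n-d)$ | $1\le d\le\frac n2$ | $\Theta(d\log\frac nd)$ | $\Omega(n\sqrt d\log\frac nd)$ | $O(n\sqrt d\log\frac nd+n\log^2n)$ |
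| $\mathsf{MAJ}(d)$ | $1\le d\le\frac n2$, $n$ even | $\Theta(d\log\frac nd)$ | $\Omega(d^{3/2}\log\frac nd)$ | $O(d^{3/2}\log\frac nd)$ |

Table 1: Bounds on the number of nonadaptive queries

We use the following standard inequalities.

- (Chernoff) A binomial variable $X$ with mean $\mu$ satisfies $\Pr[X\le\mu-\lambda]\le e^{-\lambda^2/(2\mu)}$ and $\Pr[X\ge\mu+\lambda]\le e^{-\lambda^2/(2\mu+\lambda)}$.
- (Bounded differences [12]) If $X$ is a function of $m$ independent variables, each of which can change it by at most $c$, then $\Pr[X\le EX-\lambda]\le e^{-2\lambda^2/(mc^2)}$.
- (Paley–Zygmund) $\Pr[Z^2\ge\frac12EZ^2]\ge (EZ^2)^2/(4EZ^4)$.

For $1\le x\le n$ we have $(en/x)^x\ge en$. Moreover, for fixed $a>0$ and with $\Delta$ running over powers of two,

$$\sum_{\Delta\le x}\Delta^a\ln\frac{en}{\Delta}=O\Big(x^a\ln\frac{en}{x}\Big).\tag{1}$$

**Lemma 1** Let $v\ge1$ and $0<\gamma\le1$. Let $X_1,\dots,X_m$ be random variables of variance at most $v$, and let $Y_j$ be the indicator of $X_j\ge t_j$. If the numbers $\mu_j=EX_j-t_j$ differ pairwise by at least $\gamma$, then $\sum_jH(Y_j)=O(\sqrt v/\gamma)$.

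**Proof.** For $i\ge0$ there are $O(2^i\sqrt v/\gamma)$ indices with $|\mu_j|\le2^{i+1}\sqrt v$. Those with $|\mu_j|\le2\sqrt v$ contribute at most 1 each. If $|\mu_j|>2^i\sqrt v$ with $i\ge1$, then by Chebyshev's inequality one value of $Y_j$ has probability at most $4^{-i}$. This implies $H(Y_j)\le(2i+2)4^{-i}$. The claim follows, since $\sum_i 2^i(2i+2)4^{-i}$ converges. ∎

**Theorem 2** Suppose that a randomized nonadaptive algorithm asks at most $N$ queries and identifies each function of a class with probability at least $2/3$. Then

(i) $N=\Omega(n\sqrt t)$ for $\mathsf{THR}_t$, if $1\le t\le n/2$. In particular, $N=\Omega(n^{3/2})$ for $\mathsf{THR}$.

(ii) $N=\Omega(n\sqrt d\log\frac nd)$ for $\mathsf{THR}(n-d)$, if $1\le d\le n/2$.

(iii) $N=\Omega(d^{3/2}\log\frac nd)$ for $\mathsf{MAJ}(d)$, if $1\le d\le n/2$.

**Proof.** Let $F_1,\dots,F_m$ be subclasses with at least 64 members each, and let $f_j$ be uniformly distributed on $F_j$. The entropy of the sequence of answers is at most the sum of the entropies of the single answers. Hence, by Fano's inequality,

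$$E\sum_QH(f_j(Q))\ge\tfrac23\log|F_j|-1\ge\tfrac12\log|F_j|,$$

where the expectation is over the random family of queries. If $\sum_jH(f_j(Q))\le B$ for every set $Q$, summation over $j$ gives

$$N\ge\frac1{2B}\sum_j\log|F_j|.\tag{2}$$

For a uniformly random $k$-set $S$, the hypergeometric variable $|Q\cap S|$ has mean $|Q|k/n$ and variance at most $\min\{|Q|,k,n-k\}$.

(i) Take the subclasses $\mathsf{THR}_t(k)$ with $n/2\le k\le3n/4$. The sum in (2) is $\Omega(n^2)$. A query with $|Q|<t$ is always answered by 0. For the other queries, Lemma 1 with $v=|Q|$ and $\gamma=|Q|/n$ gives $B=O(n/\sqrt t)$.

(ii) Take $\mathsf{THR}_t(n-d)$ with $1\le t\le n-d$. The sum is $\Omega(nd\log\frac nd)$. Lemma 1 with $v=d$ and $\gamma=1$ gives $B=O(\sqrt d)$.

(iii) Take $\mathsf{THR}_{n/2}(n-j)$ with $d/2\le j\le d$. The sum is $\Omega(d^2\log\frac nd)$. Only queries with $|Q|\ge n/2$ matter. For these, Lemma 1 with $v=d$ and $\gamma=1/2$ gives $B=O(\sqrt d)$. ∎

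## 3 Pairs of threshold functions

A *pair* consists of two different functions $f=f_{S,t}$ and $g=f_{S',t'}$ with $|S|\le|S'|$. We always write

$$k=|S|,\qquad T=(S-S')\cup(S'-S),\qquad D=|T|,\qquad \rho=\frac{\min\{t,\,k+1-t\}}{k+1}.$$

Note that $|S'-S|\ge D/2\ge|S-S'|$ and $\rho\le1/2$. We fix the constants

$$\beta=2^{-18},\qquad\varepsilon=2^{-10}\beta,\qquad L=\frac{64}{\beta\varepsilon^2},$$

which have not been optimized. A pair is called

- *thin*, if $\rho D<2^{-9}$;
- *near*, if $\rho D\ge2^{-9}$ and $D\le k^2/(Ln)$;
- *far*, if $\rho D\ge2^{-9}$ and $D>k^2/(Ln)$.

As in [14, Proposition 16], the dual function $f^*=f_{S,k+1-t}$ satisfies $f^*(Q)=1-f([n]-Q)$. Thus $Q$ separates $f$ and $g$ iff $[n]-Q$ separates $f^*$ and $g^*$. The dual pair has the same $k$, $D$, and $\rho$. We call a pair *low* if $t\le(k+1)/2$, that is, if $\rho=t/(k+1)$. Every pair is low or has a low dual.

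A *random labeling* gives the elements of $[n]$ independent labels, uniformly distributed in $[0,1)$. Sorting by labels produces a uniformly random ordering of $[n]$.

For a low thin pair, a random ordering usually reaches the threshold before it meets an element of $T$. We therefore use sequences of queries which can start at any element. They consist of prefixes and suffixes of dyadic intervals, a device known from range queries [15].

**Proposition 3** There is a family of $O(n\log^2n)$ queries which separates every thin pair.

**Proof.** Take $m=\lceil C\log n\rceil$ independent random labelings, where $C$ is a large constant. A *cell of level $\ell$* of a labeling is the set of elements whose labels lie in an interval $[i2^{-\ell},(i+1)2^{-\ell})$. Let $\Lambda=\lceil3\log n\rceil$. For each cell of level at most $\Lambda$ we ask all its nonempty prefixes and suffixes in the order of the labels. We also ask the complements of these sets, so that only low pairs have to be considered. These are at most $4nm(\Lambda+1)$ queries. With probability at least $1-m/n$, no cell of level $\Lambda$ contains two elements.

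Let $T$ and $Y$ be disjoint sets of the same size $D\ge1$, and let $j\in\{0,1\}$. Consider the level with $b$ cells, where $2D\le b<4D$. Call a cell of this level *suitable* if it contains exactly $j$ elements of $T$. We have

$$\Big(1-\frac1b\Big)^D\ge\frac12\qquad\text{and}\qquad\frac Db\Big(1-\frac1b\Big)^{D-1}\ge\frac18.$$

Hence a given cell is suitable with probability at least $1/8$. Independently, it meets $Y$ with probability at least $1/8$.

Let $X$ be the number of suitable cells meeting $Y$, summed over all labelings. Then $EX\ge Dm/32$. The variable $X$ depends on $2Dm$ labels, each of which can change it by at most 2. Therefore

$$\Pr[X<Dm/64]\le e^{-Dm/2^{14}}.$$

For each $D$ there are at most $2n^{2D}$ choices of $(T,Y,j)$. If $C$ is large, we can thus fix the labelings such that $X\ge Dm/64$ for all choices and all cells of level $\Lambda$ have at most one element.

Now consider a low thin pair. If $D=0$, then $t\ne t'$, and a prefix of a cell of level 0 separates the pair. Let $D\ge1$ and $W=S\cap S'$. Since $k+1>512tD$, we have $|W|\ge k-D/2\ge(k+1)/2\ge D$.

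Average the inequality $X\ge Dm/64$ over all $D$-subsets $Y$ of $W$. It follows that in some labeling at least $|W|/64$ elements of $W$ lie in suitable cells. There are fewer than $4D$ cells. Hence, for each $j\in\{0,1\}$, some suitable cell contains at least

$$\frac{|W|}{256D}\ge\frac{k+1}{512D}>t$$

elements of $W$.

If $t\ne t'$, take $j=0$. Some prefix of the cell contains exactly $\min\{t,t'\}$ elements of $W$ and no element of $T$. This prefix separates the pair.

If $t=t'$, take $j=1$, and let $i$ be the element of $T$ in the cell. Each cell of positive level is a prefix or a suffix of the cell of the preceding level which contains it. Hence our family contains an increasing sequence of queries which starts with $\{i\}$, adds one element at a time, and ends with the suitable cell. One of these queries contains exactly $t-1$ elements of $W$. Its only element of $T$ is $i$, so it separates the pair. ∎

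## 4 Chains

Fix an ordering of $[n]$. The *crossing point* of $f_{S,t}$ is the position of the $t$-th element of $S$. For a pair, we denote the crossing points of $f$ and $g$ by $r$ and $r'$. The prefix of length $m$ separates the pair iff $\min\{r,r'\}\le m<\max\{r,r'\}$.

For $0<\delta\le1$, the *$\delta$-chain* of the ordering consists of the prefixes with the lengths

$$\lfloor(\delta j)^2\rfloor\quad\text{and}\quad n-\lfloor(\delta j)^2\rfloor,\qquad j=0,1,\dots,\lfloor\sqrt n/\delta\rfloor.$$

It contains $O(\sqrt n/\delta)$ queries. To *cut the chain at $R$* means to keep only its prefixes of length at most $R$ and the next longer one, if there is one.

**Lemma 4** (i) If $|\sqrt r-\sqrt{r'}|\ge\delta$, the $\delta$-chain separates the pair.

(ii) The $\delta$-chain separates a pair iff the $\delta$-chain of the reversed ordering separates the dual pair.

(iii) Let $R\ge1$. The $\delta$-chain cut at $R$ contains $O(\sqrt R/\delta)$ queries. It separates every pair with $\min\{r,r'\}\le R$ which is separated by the whole chain.

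**Proof.** (i) If, say, $r<r'$, some $j$ satisfies $\sqrt r\le\delta j<\sqrt{r'}$. Then $r\le\lfloor(\delta j)^2\rfloor<r'$.

(ii) The queries of one chain are the complements of the queries of the other.

(iii) A length at most $R$ requires either $\delta j<\sqrt{R+1}$ or $n-R\le(\delta j)^2\le n$. In both cases $\delta j$ lies in an interval of length $O(\sqrt R)$. If the chain separates the pair, so does its shortest prefix of length at least $\min\{r,r'\}$, and this prefix is kept. ∎

From now on the ordering is given by a random labeling. Let $U(x)$ be the set of elements with label at most $x$, and let $\theta$ be the $t$-th smallest label in $S$. Then $r=|U(\theta)|$. Put

$$h(x)=|U(x)\cap(S'-S)|-|U(x)\cap(S-S')|+t-t'.$$

This function involves only the labels of $T$. Since $|U(\theta)\cap S|=t$, we have $h(\theta)=|U(\theta)\cap S'|-t'$. Changing the length of a prefix by one changes its intersection with $S'$ by at most one element. Therefore

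$$|r-r'|\ge|h(\theta)|.\tag{3}$$

**Lemma 5** The following statements hold for every $n$ and every low pair which is not thin.

(i) If $r\le\rho n/\varepsilon$ and $|h(\theta)|\ge\varepsilon\sqrt{\rho D}$, then $|\sqrt r-\sqrt{r'}|\ge\varepsilon^2\sqrt{D/n}$.

(ii) Fix the labels of $S$ and a number $x\in[\rho/6,\,3/4]$. Then $|h(x)|\ge\sqrt{\rho D}/14$ with probability at least $\beta$.

(iii) With probability at least $\beta/12$ we have $|\sqrt r-\sqrt{r'}|\ge\varepsilon^2\sqrt{D/n}$.

**Proof.** (i) Put $R=\rho n/\varepsilon$ and $\sigma=\varepsilon\sqrt{\rho D}$. Since $\varepsilon\le\sqrt{\rho D}$, we have $\sigma\le\rho D\le R$. By (3) and the concavity of the square root,

$$|\sqrt r-\sqrt{r'}|\ge\sqrt{R+\sigma}-\sqrt R\ge\frac{\sigma}{3\sqrt R}\ge\varepsilon^2\sqrt{D/n}.$$

(ii) We have $h(x)=X-y$, where $y$ is fixed and $X=|U(x)\cap(S'-S)|$ is binomial with variance

$$v\ge\frac D2\cdot\frac\rho6\cdot\frac14=\frac{\rho D}{48}\ge2^{-15}.$$

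Let $X'$ be an independent copy of $X$ and $Z=X-X'$. Then $Z$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$, so $EZ^2=2v$ and $EZ^4\le2v+12v^2$. The Paley–Zygmund inequality gives $\Pr[|Z|\ge\sqrt v]\ge v/(2+12v)$. If $|Z|\ge\sqrt v$, then $X$ or $X'$ has distance at least $\sqrt v/2$ from $y$. Hence

$$\Pr\big[|h(x)|\ge\sqrt v/2\big]\ge\frac{v}{4+24v}\ge\beta.$$

Finally, $\sqrt v/2\ge\sqrt{\rho D}/14$.

(iii) We have $E\theta=\rho\le1/2$ and $Er=\rho(n+1)$. Markov's inequality gives

$$\Pr[\theta>\tfrac34]\le\tfrac23,\qquad\Pr[\theta<\tfrac\rho6]\le\Pr\big[|U(\tfrac\rho6)\cap S|\ge t\big]\le\tfrac16,\qquad\Pr[r>\tfrac{\rho n}{\varepsilon}]\le2\varepsilon.$$

Since $\theta$ is determined by the labels of $S$, we may apply (ii) with $x=\theta$ whenever $\theta\in[\rho/6,3/4]$. The assumptions of (i) thus hold with probability at least $\beta/6-2\varepsilon\ge\beta/12$. ∎

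For far pairs a constant $\delta$ is sufficient. The reason is that the elements outside $S\cup S'$ move the two crossing points further apart.

**Proposition 6** Let $1\le\tau\le n$. There is a family of $O(n\sqrt\tau)$ queries which separates every far pair with $t,t'\le\tau$.

**Proof.** Let $\delta_0=\varepsilon^2/(32\sqrt L)$. We first show that the $\delta_0$-chain of a random ordering separates any given far pair with probability at least $\beta/24$. For this claim we may assume, by Lemma 4(ii), that the pair is low.

Let $V=S\cup S'$ and $K=|V|$. Since the pair is far, $K\le k+D\le2\sqrt{LnD}$. Consider the ordering induced on $V$, and let $q\le q'$ be the two crossing points in this ordering. By Lemma 5(iii), applied to the ground set $V$,

$$\sqrt{q'}-\sqrt q\ge\varepsilon^2\sqrt{D/K}$$

holds with probability at least $\beta/12$. Fix an induced ordering with this property.

The positions $p_1<\dots<p_K$ of the elements of $V$ form a uniformly random $K$-subset of $[n]$, independently of the induced ordering. The crossing points in the whole ordering are $p_q$ and $p_{q'}$. The gaps $p_1,\,p_2-p_1,\dots,n+1-p_K$ are exchangeable. Hence $Ep_s=s\frac{n+1}{K+1}\le sn/K$, and $p_{q'}-p_q$ has the same distribution as $p_{q'-q}$. Markov's inequality, applied to the number of elements of $V$ in the first $\lfloor x\rfloor$ positions, gives $\Pr[p_s\le x]\le xK/(ns)$. Thus each of the inequalities

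$$p_{q'}-p_q\ge\frac{(q'-q)n}{4K},\qquad p_{q'}\le\frac{4q'n}{K}$$

fails with probability at most $1/4$. If both hold, then

$$\sqrt{p_{q'}}-\sqrt{p_q}\ge\frac{p_{q'}-p_q}{2\sqrt{p_{q'}}}\ge\frac{\sqrt{q'}-\sqrt q}{16}\sqrt{\frac nK}\ge\frac{\varepsilon^2\sqrt{nD}}{16K}\ge\delta_0.$$

The claim follows from Lemma 4(i).

Now take any far pair with $t,t'\le\tau$, low or not. The first $\min\{t+t',K\}$ elements of $V$ include $t$ elements of $S$ or $t'$ elements of $S'$. Hence $E\min\{r,r'\}\le2\tau n/K$. Let $\kappa$ be the power of two with $\kappa\le K<2\kappa$, and put $R=96\tau n/(\beta\kappa)$. Then $\min\{r,r'\}>R$ has probability at most $\beta/48$. By Lemma 4(iii), the $\delta_0$-chain cut at $R$ separates the pair with probability at least $\beta/48$, and it contains $O(\sqrt{\tau n/\kappa})$ queries.

The number of pairs belonging to $\kappa$ is at most

$$\sum_{\kappa\le K<2\kappa}\binom nK3^KK^2=\exp\Big(O\Big(\kappa\ln\frac{en}{\kappa}\Big)\Big).$$

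Therefore $O(\kappa\ln\frac{en}\kappa)$ independent orderings separate all of them with positive probability. By (1), the total number of queries is

$$O\Big(\sqrt{\tau n}\sum_{\kappa\le n}\sqrt\kappa\,\ln\frac{en}{\kappa}\Big)=O(n\sqrt\tau).\qquad∎$$

Near pairs need finer chains, and we can no longer afford a union bound over all pairs. We split the condition for success into two events. The first has constant probability but depends only on a short description of the difference of the two functions. The second depends on the whole set $S$ but fails very rarely.

**Proposition 7** Let $\Delta\le n$ be a power of two and $\delta=\varepsilon^2\sqrt{\Delta/n}$. There are $O(\Delta\ln\frac{en}{\Delta})$ orderings with the following property. For every near pair with $\Delta\le D<2\Delta$, there is one among them which satisfies $r\le tn/(\varepsilon k)$ and whose $\delta$-chain separates the pair.

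**Proof.** It is enough to treat low pairs. Indeed, by Lemma 4(ii) the reversed orderings then separate the other pairs, and for these $r\le n\le tn/(\varepsilon k)$ holds automatically.

Take $M=\lceil C\Delta\ln\frac{en}{\Delta}\rceil$ independent random labelings, where $C\ge5L$ is a large constant. For a low near pair put

$$w=\varepsilon\sqrt{\rho/D},\qquad I=[\rho-w,\,\rho+w].$$

Since $\varepsilon^2\le\rho D$, we have $w\le\rho$ and $I\subseteq[0,2\rho]\subseteq[0,1]$. For a labeling, let $A$ be the event that

- $|h(\rho)|\ge\sqrt{\rho D}/14$,
- at most $\sqrt{\rho D}/28$ elements of $T$ have their labels in $I$, and
- $|U(2\rho)|\le\rho n/\varepsilon$.

Let $B$ be the event $\theta\in I$. If both events occur, then $|h(\theta)|\ge\sqrt{\rho D}/28$ and $r\le\rho n/\varepsilon\le tn/(\varepsilon k)$. By Lemmas 5(i) and 4(i), the $\delta$-chain then separates the pair. It remains to show that, with positive probability, every pair has a labeling in which $A$ and $B$ occur together.

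*The event $A$.* The first condition has probability at least $\beta$ by Lemma 5(ii). The expected number of labels of $T$ in $I$ is $2\varepsilon\sqrt{\rho D}$, and $E|U(2\rho)|=2\rho n$. By Markov's inequality,

$$\Pr[A]\ge\beta-56\varepsilon-2\varepsilon\ge\beta/2.$$

Hence $A$ occurs in fewer than $\beta M/4$ labelings with probability at most $e^{-\beta M/16}$.

The definition of $A$ involves only the data $(S-S',\,S'-S,\,k,\,t,\,t')$. The number of such data is at most

$$n^4\Big(\frac{2en}{\Delta}\Big)^{2\Delta}=\exp\Big(O\Big(\Delta\ln\frac{en}{\Delta}\Big)\Big).$$

If $C$ is large, then with probability greater than $1/2$ every one of these events $A$ occurs in at least $\beta M/4$ labelings.

*The event $B$.* Note that $t-1\le k\rho\le t$. If $\theta>\rho+w$, then $|U(\rho+w)\cap S|\le k\rho$. If $\theta<\rho-w$, then $|U(\rho-w)\cap S|\ge k\rho$. In either case a binomial variable deviates by at least $kw$ from its mean. The Chernoff bounds give

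$$\Pr[\text{not }B]\le2\exp\Big(-\frac{kw^2}{4\rho}\Big)=2\exp\Big(-\frac{\varepsilon^2k}{4D}\Big).$$

Since the pair is near, $k/D\ge Ln/k\ge L$. The probability that $B$ fails in at least $\beta M/4$ labelings is therefore at most

$$2^M\Big(2e^{-\varepsilon^2k/(4D)}\Big)^{\beta M/4}\le4^Me^{-4kM/(LD)}\le e^{-2kM/(LD)}\le\Big(\frac{en}{k}\Big)^{-5k}.$$

The last step uses $D<2\Delta$, $\Delta\le k$, and $C\ge5L$.

The definition of $B$ involves only $(S,t,D)$. For given $k$ there are at most $\binom nkn^2\le(en/k)^{3k}$ such triples, and

$$\sum_{k=1}^n\Big(\frac{en}k\Big)^{-2k}\le\frac{n}{(en)^2}<\frac12.$$

Thus, with probability greater than $1/2$, every one of the events $B$ fails in fewer than $\beta M/4$ labelings.

We can therefore fix labelings for which both conclusions hold. Then for every pair some labeling satisfies $A$ and $B$. ∎

## 5 Threshold and majority functions

We now combine the three families. In the first theorem only an upper bound on the threshold has to be known.

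**Theorem 8** Let $1\le\tau\le n$. The class $\bigcup_{t=1}^{\tau}\mathsf{THR}_t$ can be identified with $O(n\sqrt\tau+n\log^2n)$ nonadaptive queries. In particular, $O(n^{3/2})$ nonadaptive queries identify $\mathsf{THR}$.

**Proof.** Propositions 3 and 6 take care of the thin and the far pairs. For each power of two $\Delta\le n$ take the chains of Proposition 7. A near pair with $D\ge\Delta$ has $k\ge\sqrt{n\Delta}$. Hence the ordering provided for it satisfies $r\le R$, where $R=\varepsilon^{-1}\tau\sqrt{n/\Delta}$. By Lemma 4(iii) we may cut the chains at $R$, and each of them then contains $O(\sqrt\tau\,(n/\Delta)^{3/4})$ queries. By (1), the number of queries for all near pairs is

$$O\Big(\sqrt\tau\,n^{3/4}\sum_{\Delta\le n}\Delta^{1/4}\ln\frac{en}{\Delta}\Big)=O(n\sqrt\tau).\qquad∎$$

If few variables are nonessential, there are no far pairs, and only small values of $\Delta$ occur.

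**Theorem 9** Let $1\le d\le n/2$.

(i) $\mathsf{THR}(n-d)$ can be identified with $O(n\sqrt d\log\frac nd+n\log^2n)$ nonadaptive queries.

(ii) For even $n$, $\mathsf{MAJ}(d)$ can be identified with $O(d^{3/2}\log\frac nd)$ nonadaptive queries.

**Proof.** If $d>n/(8L)$, both claims follow from Theorem 8. Let $d\le n/(8L)$. Every pair in either class has $k\ge3n/4$ and $D\le2d\le k^2/(Ln)$. Hence it is thin or near.

(i) We use Proposition 3 and the chains of Proposition 7 for $\Delta\le2d$. Each of these chains contains $O(n/\sqrt\Delta)$ queries. By (1), they contain altogether

$$O\Big(n\sum_{\Delta\le2d}\sqrt\Delta\,\ln\frac{en}{\Delta}\Big)=O\Big(n\sqrt d\log\frac nd\Big)$$

queries.

(ii) Here $D\ge1$ and $\rho\ge1/4$, so every pair is near. We take the same chains. A query of size less than $n/2$ is always answered by 0, and a query of size at least $n/2+d$ is always answered by 1. We delete all such queries.

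The remaining prefix lengths come from indices $j$ with $|(\delta j)^2-n/2|\le d+1$. For these, $\delta j$ lies in an interval of length $O(d/\sqrt n)$. Hence each chain keeps $O(1+d/\sqrt\Delta)=O(d/\sqrt\Delta)$ queries. The sum in (i), with the leading factor $n$ replaced by $d$, gives the claim. ∎

We have $\sqrt d\log\frac nd=\Omega(\log^2n)$ for $\log^2n\le d\le n/2$. A comparison with Theorem 2 therefore gives the following result.

**Corollary 10** The optimal number of nonadaptive queries, for deterministic algorithms as well as for randomized algorithms with error probability at most $1/3$, is

- $\Theta(n^{3/2})$ for $\mathsf{THR}$;
- $\Theta(n\sqrt t)$ for $\mathsf{THR}_t$, if $\log^4n\le t\le n/2$;
- $\Theta(n\sqrt d\log\frac nd)$ for $\mathsf{THR}(n-d)$, if $\log^2n\le d\le n/2$;
- $\Theta(d^{3/2}\log\frac nd)$ for $\mathsf{MAJ}(d)$, if $n$ is even and $1\le d\le n/2$.

Thus the algorithm of [14] for $\mathsf{THR}$ can be compressed into two rounds at the cost of a factor of at most 2, whereas a single round costs a factor of order $\sqrt n$.

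**Remark.** For $t<\log^4n$ in the second item and $d<\log^2n$ in the third, our upper and lower bounds differ by a factor of at most $O(\log^2n)$. The families of queries are obtained by the probabilistic method. We leave open whether a family of size $O(n^{3/2})$ for $\mathsf{THR}$ can be given explicitly, and whether the target can be computed from its answers in polynomial time.
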